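# Checking AE optimality of interval linear programming with inequality constraints: one criterion and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Li and Wang showed that $2^s$ linear systems decide whether a point with $s$ positive components is optimal for every realization of an interval linear program with inequality and nonnegativity constraints. We extend their theorem to the case in which every coefficient has its own quantifier, the universal ones coming first. For inequality constraints, a single system with absolute values decides optimality, so the problem is always in co-NP. For $m$ inequalities and nonnegative variables, this system splits into at most $2^s$, $(s+1)!$ or $s^{O(s)}m^{s-1}$ linear systems, depending on the quantifiers in the active rows. Under the Strong Exponential Time Hypothesis, no algorithm lowers any of the three exponents by a constant factor. Six of the eight standard optimality concepts need at most $2^s$ systems. The other two are not fixed-parameter tractable in $s$ unless FPT = W[2].

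*Keywords:* Interval linear programming; Strong optimal solutions; AE solutions; Computational complexity

## 1. Introduction

Whether a given point is optimal for an interval linear programming (IvLP) problem depends on how the interval coefficients are quantified. Luo, Li and Wang [1] consider eight concepts, one for each way of quantifying the three blocks $\mathbf A,\mathbf b,\mathbf c$. For the constraints $\mathbf Ax\le\mathbf b$, $x\ge0$, they characterize two of them and list five others as future work. Their main result [1, Theorem 4.2] treats the case in which all coefficients are universal. It uses $2^s$ linear systems, where $s$ is the number of positive components of the point.

In this paper, each of the $mn+m+n$ coefficients has its own quantifier, with the universal quantifiers first. Theorem 3.1 gives a necessary and sufficient condition for every such pattern, for inequality constraints with free or nonnegative variables. For nonnegative variables, Theorem 4.1 turns it into a finite list of linear systems and contains both criteria of [1] as special cases. Theorem 5.2 shows that the three resulting bounds have optimal exponents under a standard complexity hypothesis.

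We use the notation of [1]. An interval matrix is written as
$$\mathbf A=[\underline A,\overline A]=[A_c-A_\Delta,\,A_c+A_\Delta],$$
and interval vectors are written in the same way. A coefficient of radius zero is a *point* coefficient. The $i$-th row of $A$ is $A_{i,\cdot}$, the $j$-th unit vector is $e_j$, and absolute values are taken componentwise. In statements about algorithms, the data are rational and $L$ is their binary length.

## 2. Optimal solution concepts of IvLP and some preliminaries

Let $\mathbf A\in\mathbb{IR}^{m\times n}$, $\mathbf b\in\mathbb{IR}^m$, $\mathbf c\in\mathbb{IR}^n$ and $I\subseteq\{1,\dots,n\}$. We study the IvLP problem
$$\min\ \mathbf c^Tx\quad\text{subject to}\quad \mathbf Ax\le\mathbf b,\quad x_j\ge0\ \ (j\in I).\tag{1}$$
It is of *type B* if $I=\emptyset$, and of *type C* if $I=\{1,\dots,n\}$. Problems with constraints $\mathbf Ax=\mathbf b$, $x\ge 0$ are of *type A*.

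### 2.1. Optimal solution concepts of IvLP

**Definition 2.1.** Let every coefficient of (1) be labelled *universal* or *existential*. A vector $x^*$ is an *AE optimal solution* if, for all values of the universal coefficients, there are values of the existential coefficients for which $x^*$ is optimal to the resulting linear program.

The eight concepts of [1,2] are named after their universal blocks. For example, $x^*$ is $(\mathbf b)$-strong optimal if for each $b\in\mathbf b$ it is optimal for some $A\in\mathbf A$ and $c\in\mathbf c$. The $(\emptyset)$-strong optimal solutions are the weak optimal solutions. Definition 2.1 follows the AE solutions of interval systems [3,4], and we do not claim the concept as new.

The $(\mathbf A,\mathbf b)$-strong and $(\mathbf A,\mathbf b,\mathbf c)$-strong optimal solutions are characterized in [2,5,1] for types A, B and C, respectively. Hladík proved co-NP-completeness for interval costs [6]. He also characterized $(\mathbf A,\mathbf c)$-strong optimality [7] and $(\mathbf A,\mathbf b,\mathbf c)$-strong optimality [8] for programs in general form. Rada, Hladík and Garajová [9] showed that testing weak optimality is polynomial for inequalities and NP-hard when equations are present. Further quantified optimality conditions appear in [10,11]. We have not consulted the full texts of these two papers, so we claim no priority for a criterion for any one of the eight concepts taken alone.

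The closest earlier works are [7] and [9]. We borrow from [7] the set of rows that can always be kept active, and from [9] the cone spanned by all possible active normals. The additional idea here is to attach one Lagrange multiplier to each row. It lets us eliminate both kinds of coefficients when they occur in the same row.

### 2.2. Preliminaries

Fix a candidate $x^*$ and put $F=\{j\in I: x^*_j=0\}$. We use three standard facts; see [12].

**Lemma 2.1.**

(a) *A feasible point $x^*$ of a realization of (1) is optimal if and only if $c$ is a nonnegative combination of the vectors $-A_{i,\cdot}^T$ with $A_{i,\cdot}x^*=b_i$ and the vectors $e_j$, $j\in F$.*

(b) *A nonempty polytope $C$ and a polyhedral cone $T$ are disjoint if and only if some $y$ satisfies $t^Ty\ge0$ for all $t\in T$ and $c^Ty\le-1$ for all $c\in C$.*

(c) *Let $R$ be a polytope, and let $f,g$ be linear functions such that $g$ vanishes somewhere on $R$. Then $\max\{f(v):v\in R,\ g(v)=0\}=\min_{\lambda\in\mathbb R}\max_{v\in R}(f(v)-\lambda g(v))$, and the minimum is attained.*

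**Lemma 2.2** (Schläfli; see [13])**.** *Let $h,s\ge1$. At most $h$ hyperplanes through the origin cut $\mathbb R^s$ into at most $2\sum_{i=0}^{s-1}\binom{h-1}{i}\le 2h^{s-1}$ open regions.*

The Strong Exponential Time Hypothesis (SETH) states that for each $\varepsilon>0$ there is an $\eta$ such that satisfiability of CNF formulas with $\nu$ variables and clauses of width at most $\eta$ cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. We also use that deciding whether a graph has a dominating set of at most $K$ vertices is W[2]-hard with parameter $K$. See [14] for both.

## 3. AE optimal solutions

In this section, we derive a necessary and sufficient condition for AE optimality.

Define *signed radii* $D\in\mathbb R^{m\times n}$, $d\in\mathbb R^m$ and $g\in\mathbb R^n$ from $A_\Delta$, $b_\Delta$ and $c_\Delta$: keep the entries of the existential coefficients and negate those of the universal ones. Put
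$$r=A_cx^*-b_c,\qquad \rho=D|x^*|+d,\qquad G=\{i:\ |r_i|\le\rho_i\}.$$
For $y\in\mathbb R^n$ and $\lambda\in\mathbb R$, put
$$\psi_i(y,\lambda)=(A_c)_{i,\cdot}y-r_i\lambda+D_{i,\cdot}|y-\lambda x^*|+d_i|\lambda|.$$

Write $\omega=(\omega_0,\omega_1,\dots,\omega_m)$ for a choice of the universal coefficients, where $\omega_0$ belongs to the objective and $\omega_i$ to row $i$. After this choice, the cost vector ranges over a box $C(\omega_0)$. The pair $(a,\beta)=(A_{i,\cdot}^T,b_i)$ ranges over a box $R_i(\omega_i)$. The normals with which row $i$ can be made active form the polytope
$$P_i(\omega_i)=\{a:\ (a,a^Tx^*)\in R_i(\omega_i)\},$$
which may be empty.

The first lemma is a form of the known description of AE solutions [3,4].

**Lemma 3.1.** *Every box $R_i(\omega_i)$ contains a pair with $a^Tx^*\le\beta$ if and only if $r_i\le\rho_i$. In that case, $P_i(\omega_i)$ is nonempty for all $\omega_i$ if and only if $i\in G$.*

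**Proof.** Write $\rho_i=\rho^\exists-\rho^\forall$, where $\rho^\exists,\rho^\forall\ge0$ collect the existential and the universal terms. On $R_i(\omega_i)$, the residual $a^Tx^*-\beta$ fills the interval
$$[\,r_i+\delta-\rho^\exists,\ r_i+\delta+\rho^\exists\,],$$
where $\delta$ runs through $[-\rho^\forall,\rho^\forall]$ as $\omega_i$ varies. The left end is always nonpositive if and only if $r_i\le\rho_i$. The right end is always nonnegative if and only if $r_i\ge-\rho_i$. □

Thus $x^*$ can be made feasible for every $\omega$ if and only if
$$r\le\rho,\qquad x^*_j\ge0\quad(j\in I).\tag{2}$$

**Lemma 3.2.** *Assume (2) and fix $\omega$. No choice of the existential coefficients makes $x^*$ optimal if and only if some $y$ satisfies*
$$a^Ty\le0\ \ (a\in P_i(\omega_i),\ i=1,\dots,m),\qquad y_j\ge0\ \ (j\in F),\qquad c^Ty\le-1\ \ (c\in C(\omega_0)).\tag{3}$$

**Proof.** Let $T$ be the cone generated by the polytopes $-P_i(\omega_i)$ and the vectors $e_j$, $j\in F$. It is polyhedral. If $x^*$ is optimal for some choice of the existential coefficients, then $C(\omega_0)$ meets $T$ by Lemma 2.1(a).

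Conversely, let $c\in C(\omega_0)\cap T$. Each $P_i(\omega_i)$ is convex, so its generators can be merged into one. This gives
$$c=-\sum_i u_ia_i+\sum_{j\in F}v_je_j,\qquad u_i,v_j\ge0,\quad a_i\in P_i(\omega_i),$$
where $i$ runs over the rows with $P_i(\omega_i)\ne\emptyset$. Choose $(a_i,a_i^Tx^*)$ in these rows. In each remaining row, choose any pair for which $x^*$ is feasible; one exists by (2). Then $x^*$ is optimal for the cost $c$ by Lemma 2.1(a).

Hence no suitable choice exists exactly when $C(\omega_0)\cap T=\emptyset$. Lemma 2.1(b) turns this into (3). □

**Theorem 3.1.** *For any labelling of the coefficients, $x^*$ is an AE optimal solution to (1) if and only if (2) holds and the system*
$$\begin{cases}\psi_i(y,\lambda_i)\le0 & i\in G,\\ y_j\ge0 & j\in F,\\ c_c^Ty+g^T|y|\le-1\end{cases}\tag{4}$$
*has no solution $y\in\mathbb R^n$, $(\lambda_i)_{i\in G}\in\mathbb R^G$.*

**Proof.** Optimizing each coefficient separately over its interval gives
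$$\min_{\omega_i}\ \max_{(a,\beta)\in R_i(\omega_i)}\big(a^T(y-\lambda x^*)+\lambda\beta\big)=\psi_i(y,\lambda),\tag{5}$$
$$\min_{\omega_0}\ \max_{c\in C(\omega_0)}c^Ty=c_c^Ty+g^T|y|.\tag{6}$$

"Only if": Let $x^*$ be AE optimal. Then (2) holds by Lemma 3.1. Suppose that (4) has a solution. Choose $\omega$ as follows.

- Let $\omega_0$ attain the minimum in (6).
- For $i\in G$, let $\omega_i$ attain the minimum in (5) with $\lambda=\lambda_i$.
- For $i\notin G$, let $\omega_i$ satisfy $P_i(\omega_i)=\emptyset$, as Lemma 3.1 permits.

For $i\in G$ and $a\in P_i(\omega_i)$, put $\beta=a^Tx^*$. Then
$$a^Ty=a^T(y-\lambda_ix^*)+\lambda_i\beta\le\psi_i(y,\lambda_i)\le0.$$
So $y$ solves (3), and Lemma 3.2 contradicts AE optimality.

"If": Suppose that (2) holds and $x^*$ is not AE optimal. By Lemma 3.2, some $\omega$ and $y$ satisfy (3). By (6), $y$ satisfies the last inequality of (4). Let $i\in G$. Then $P_i(\omega_i)\neq\emptyset$ by Lemma 3.1. Apply Lemma 2.1(c) to the box $R_i(\omega_i)$, the objective $a^Ty$ and the constraint $a^Tx^*-\beta=0$. It gives a $\lambda_i$ with
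$$\max_{(a,\beta)\in R_i(\omega_i)}\big(a^T(y-\lambda_ix^*)+\lambda_i\beta\big)=\max_{a\in P_i(\omega_i)}a^Ty\le0.$$
By (5), $\psi_i(y,\lambda_i)\le0$. Hence (4) is solvable. □

**Corollary 3.1.** *Checking AE optimality for (1) is in co-NP. If $x^*$ is not AE optimal, then it fails for a choice in which every universal coefficient is at an endpoint of its interval.*

**Proof.** Condition (2) is checked directly. If (4) is solvable, the signs of the arguments of its absolute values form a certificate, because (4) becomes a linear system once these signs are imposed. The minima in (5) and (6), and the extreme values of $\delta$ in Lemma 3.1, are attained at endpoints. □

Some equations can also be admitted.

**Corollary 3.2.** *Suppose that the problem also contains equations $\mathbf A_{i,\cdot}x=\mathbf b_i$ whose matrix coefficients are universal. Replace each of them by $\mathbf A_{i,\cdot}x\le\mathbf b_i$ and $-\mathbf A_{i,\cdot}x\le-\mathbf b_i$, with independently varying coefficients that keep their labels. This does not change the set of AE optimal solutions.*

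**Proof.** By the proof of Lemma 3.1, the equation can be satisfied for every $\omega_i$ if and only if $|r_i|\le\rho_i$. This is condition (2) for the two inequalities, and both then belong to $G$.

In Lemma 3.2, the equation contributes the generators $\pm a$, where $a$ is the row fixed by $\omega_i$. Its condition in (3) is therefore $a^Ty=0$. As $a$ varies, $a^Ty$ fills an interval. So this condition can be met if and only if $a^Ty\le0$ for one choice of $a$ and $-a^Ty\le0$ for another. These are the conditions that the two inequalities contribute to (3). □

Thus Theorem 3.1 also covers the concepts treated in [2,7,8] for problems with equations. Corollary 3.1 cannot be extended to arbitrary equations unless NP = co-NP, since weak optimality is then NP-hard [9].

## 4. Linear systems for checking AE optimality

In this section, (1) is of type C and (2) holds. We reduce (4) to finitely many linear systems.

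Put $J=\{j:x^*_j>0\}$, $s=|J|$ and $J_0=J\cup\{0\}$, where the index $0$ stands for the right-hand side. In the notation of [1], $s=n-p$. Define
$$z_0=0,\quad z_j=y_j/x_j^*\ \ (j\in J),\qquad w_{i0}=d_i,\quad w_{ij}=D_{ij}x_j^*\ \ (j\in J).$$
We call the numbers $w_{ij}$, $j\in J_0$, the *weights* of row $i$. Their sum is $\rho_i$. When $y_j\ge0$ for all $j\in F$, we have
$$\psi_i(y,\lambda)=(A_c)_{i,\cdot}y+\sum_{j\in F}D_{ij}y_j+\theta_i(z,\lambda),\qquad \theta_i(z,\lambda)=-r_i\lambda+\sum_{j\in J_0}w_{ij}|z_j-\lambda|.$$
Let
$$Q_i=\{j\in J_0:w_{ij}>0\},\qquad U_i=\{j\in J_0:w_{ij}<0\},\qquad H=\{i\in G:U_i\ne\emptyset\}.$$
For $i\in G$ we have $\rho_i\ge0$. Hence $Q_i\neq\emptyset$ for every $i\in H$.

**Lemma 4.1.** *For $i\in H$ and every $z$, the function $\theta_i(z,\cdot)$ attains its minimum at $\lambda=z_k$ for some $k\in Q_i$.*

**Proof.** The points $z_k$, $k\in Q_i$, cut the line into bounded intervals and two rays, and $\theta_i(z,\cdot)$ is concave on each piece. On a bounded interval, its minimum is at an endpoint. On the right ray, its final slope is $\rho_i-r_i\ge0$, so it is nondecreasing there. On the left ray, its initial slope is $-\rho_i-r_i\le0$, so it is nonincreasing there. □

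Let $\Gamma$ be the simple graph on $J_0$ with the following edges:

- $\{k,j\}$ whenever $k\in Q_i$ and $j\in U_i$ for some $i\in H$;
- $\{0,j\}$ whenever $j\in J$ and $g_j<0$.

Let $E$ be its edge set and $\alpha(\Gamma)$ its number of acyclic orientations. Let $\mu$ be the number of rows $i\in H$ with $|Q_i|\ge2$.

Take an acyclic orientation $o$ of $\Gamma$ and a selection $\kappa(i)\in Q_i$, $i\in H$. We obtain a linear system $S(o,\kappa)$ from (4) in three steps.

1. Substitute $\lambda_i=z_{\kappa(i)}$ for $i\in H$, and replace $|y_j|$ by $y_j$ for $j\in F$.
2. For each arc $j\to k$ of $o$, impose $z_j\le z_k$ and replace $|z_j-z_k|$ by $z_k-z_j$. Since $|y_j|=x_j^*|z_j-z_0|$ for $j\in J$, this removes all absolute values with negative coefficients.
3. Replace each remaining absolute value $|t|$ by a new variable $v$, and impose $-v\le t\le v$.

Step 3 does not affect solvability, since the remaining absolute values have nonnegative coefficients.

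**Theorem 4.1.** *Let (1) be of type C, with any labelling of the coefficients. Then $x^*$ is AE optimal if and only if (2) holds and none of the systems $S(o,\kappa)$ has a solution. The number of systems that must be tested is at most*

(i) *$2^{|E|}\le2^s$, if $\mu=0$ and every edge of $\Gamma$ contains the vertex $0$;*

(ii) *$\alpha(\Gamma)\le(s+1)!$, if $\mu=0$;*

(iii) *$(s+1)!\,(\mu s^2)^{s-1}$, if $\mu\ge1$.*

*These systems have polynomial size and can be listed in polynomial time per system.*

**Proof.** "Only if": A solution of $S(o,\kappa)$ yields a solution of (4), so Theorem 3.1 applies.

"If": Suppose that (4) has a solution. By Lemma 4.1, we may take $\lambda_i=z_{\kappa(i)}$ with $\kappa(i)\in Q_i$ for all $i\in H$. Order $J_0$ by the values $z_j$, breaking ties by index, and orient $\Gamma$ accordingly. The orientation $o$ is acyclic, and $S(o,\kappa)$ is solvable. Together with Theorem 3.1, this proves the criterion.

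If $\mu=0$, there is only one selection $\kappa$. Every acyclic orientation comes from an ordering of $J_0$, so $\alpha(\Gamma)\le\min\{2^{|E|},(s+1)!\}$. This gives (i) and (ii).

Now let $\mu\ge1$, which forces $s\ge2$. Fix an ordering $\pi$ of $J_0$. Let $Z_\pi\subseteq\mathbb R^s$ be the closed cone of vectors $z$ that are nondecreasing along $\pi$, and let $o_\pi$ be the induced orientation. On $Z_\pi$, each function $\theta_i(z,z_k)$ agrees with a linear form $\varphi_{ik}(z)$. Consider the hyperplanes
$$\varphi_{ik}(z)=\varphi_{ik'}(z),\qquad i\in H,\quad k,k'\in Q_i,\quad \varphi_{ik}\ne\varphi_{ik'}.$$
Since $|Q_i|\le s$ for $i\in H$, there are at most $h=\mu s(s-1)/2$ of them. By Lemma 2.2, they determine at most $2h^{s-1}\le(\mu s^2)^{s-1}$ regions.

On the closure of a region, each row $i\in H$ has one index $\kappa(i)\in Q_i$ that minimizes $\varphi_{ik}$ throughout. Keep the system $S(o_\pi,\kappa)$ for each ordering and each region. If (4) has a solution, its vector $z$ lies in some $Z_\pi$ and in the closure of one of the corresponding regions. By Lemma 4.1, the system kept for this pair is solvable. This proves (iii).

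Finally, acyclic orientations can be listed by orienting one edge at a time. Regions can be listed by fixing one side of a hyperplane at a time and testing strict feasibility by linear programming. In both searches, every admissible partial choice extends to a full one. So the time per system is polynomial. □

**Remark 4.1.** Let $\mathbf A$ and $\mathbf b$ be universal. Then $\rho\le0$, and (2) becomes $\overline Ax^*\le\underline b$, $x^*\ge0$. The set $G$ consists of the rows with $r_i=\rho_i=0$, and it coincides with the set $G$ of [1]. All weights of these rows vanish, so $H=\emptyset$ and $\psi_i=\underline A_{i,\cdot}y$ when $y_j\ge 0$ for $j\in F$.

If $\mathbf c$ is existential, then $E=\emptyset$, and we obtain one system, equivalent to that of [1, Theorem 3.1]. If $\mathbf c$ is universal, we obtain [1, Theorem 4.2], with signs enumerated only for those $j\in J$ that have $(c_\Delta)_j>0$.

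**Corollary 4.1.** *For type C, one linear system decides $(\emptyset)$-strong or $(\mathbf A,\mathbf b)$-strong optimality. At most $2^s$ systems decide $(\mathbf A)$-, $(\mathbf c)$-, $(\mathbf A,\mathbf c)$- or $(\mathbf A,\mathbf b,\mathbf c)$-strong optimality. For $s\ge2$, at most $s^{O(s)}m^{s-1}$ systems decide $(\mathbf b)$- or $(\mathbf b,\mathbf c)$-strong optimality.*

**Proof.** If $\mathbf A$ and $\mathbf b$ are both existential or both universal, then $H=\emptyset$. If $\mathbf c$ is also existential, then $E=\emptyset$. If $\mathbf A$ is universal and $\mathbf b$ is existential, then $Q_i=\{0\}$ for all $i\in H$. Theorem 4.1(i) applies in all these cases. For the remaining two concepts, use (ii) or (iii) with $\mu\le m$. □

## 5. Lower bounds

In this section, we show that each of the three bounds in Theorem 4.1 has the right exponent.

In the constructions below, $x^*$ is a 0–1 vector and $b_c=A_cx^*$, so $r=0$. Any homogeneous inequality $a^Ty\le0$ can then be placed in (4) by means of the point row $a^Tx\le a^Tx^*$. The next lemma supplies nonconvex inequalities. Every row we use has $\rho_i=0$, so (2) always holds.

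**Lemma 5.1.** *Let $x^*\in\{0,1\}^n$, $r_i=0$ and $D_{ij}=0$ for $j\notin J$. Suppose that the weights of row $i$ sum to zero and exactly one of them is negative. Then $i\in G$, and some $\lambda$ satisfies $\psi_i(y,\lambda)\le0$ if and only if*
$$(A_c)_{i,\cdot}y\le\Big|\sum_{j\in J}w_{ij}y_j\Big|.$$

**Proof.** We have $r_i=\rho_i=0$, so $i\in G$. Let $U_i=\{k\}$ and $t=\sum_{j\in J_0}w_{ij}z_j=\sum_{j\in J}w_{ij}y_j$. Since the weights sum to zero, the triangle inequality gives
$$\sum_{j\ne k}w_{ij}|z_j-\lambda|\ \ge\ \big|t-w_{ik}(z_k-\lambda)\big|\ \ge\ -w_{ik}|z_k-\lambda|-|t|.$$
Hence $\theta_i(z,\lambda)\ge-|t|$. Also $\theta_i=-t$ for $\lambda\ge\max_jz_j$, and $\theta_i=t$ for $\lambda\le\min_jz_j$. So the minimum of $\theta_i(z,\cdot)$ is $-|t|$. □

We first settle the classical complexity of the eight concepts. The polynomial cases are due to [1,9]. Hardness for universal costs goes back to [6], and the $(\mathbf A,\mathbf b)$ case of type B reflects the hardness of weak solvability of interval inequalities [15]. One construction covers all the hard cases.

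**Theorem 5.1.** *For types B and C, checking each of the eight concepts is co-NP-complete, with three polynomial exceptions: $(\emptyset)$-strong optimality for both types, and $(\mathbf A,\mathbf b)$-strong optimality for type C.*

**Proof.** Membership in co-NP is Corollary 3.1. For weak optimality, all signed radii are nonnegative, so Step 3 of Section 4 makes (4) linear. The third exception follows from Corollary 4.1.

Take a CNF formula with $\nu$ variables, in which no clause repeats a variable. Use a direction $(y_1,\dots,y_\nu,\tau)$, and let $x^*$ be the all-ones vector. Then $s=\nu+1$ and $F=\emptyset$ for both types. Point rows impose $-\tau\le y_j\le\tau$. For each clause of width $\eta$, another point row imposes
$$\sum\pm y_j\ge(2-\eta)\tau,\tag{7}$$
where the sum runs over the literals, with a minus sign for each negated one. A satisfying assignment gives a solution with $\tau=1$ and $y_j=\pm1$.

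*Universal costs.* Give $y_j$ the cost $[-1,1]$ and $\tau$ the cost $\nu-1$. The last inequality of (4) becomes
$$\sum_j(\tau-|y_j|)\le\tau-1.$$
The solution above satisfies it. Conversely, take any solution of (4) and assign truth values by the signs of the $y_j$. For a false clause, the left side of (7) would equal $-\sum|y_j|<(1-\eta)\tau$, which is impossible as $\tau\ge0$. Thus (4) is solvable exactly when the formula is satisfiable. Since $A$ and $b$ are point data, this covers all four concepts in which $\mathbf c$ is universal.

*Point costs.* Choose the cost so that the last inequality of (4) is $\tau\ge1$. Add the inequalities $\tau\le|y_j|$ by Lemma 5.1. The weights $(w_{ij},w_{i0})=(-1,1)$ give an instance of $(\mathbf A)$-strong optimality. The weights $(1,-1)$ give an instance of $(\mathbf b)$-strong optimality. Now $y_j=\pm\tau$, and (7) says that each clause is true.

Finally, consider $(\mathbf A,\mathbf b)$-strong optimality for type B. Keep the matrix and cost of the $(\mathbf A)$-strong instance, and take $x^*=0$ and $b=0$. Then $\psi_i=(A_c)_{i,\cdot}y-(A_\Delta)_{i,\cdot}|y|$, and (4) is the same system as before. □

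**Theorem 5.2.** *Let $0<\varepsilon<1$, let $f$ be any function, and consider problems of type C. Under SETH, no algorithm does any of the following.*

(i) *Check $(\mathbf A,\mathbf b,\mathbf c)$-strong optimality in time $2^{(1-\varepsilon)s}L^{O(1)}$.*

(ii) *Check AE optimality in time $(s!)^{1-\varepsilon}L^{O(1)}$, even if $b$ and $c$ are point vectors and each row has at most one existential and one universal non-point coefficient. Such instances have $\mu=0$.*

(iii) *Check $(\mathbf b)$-strong or $(\mathbf b,\mathbf c)$-strong optimality in time $f(s)\,m^{(1-\varepsilon)s}L^{O(1)}$, even if $c$ is a point vector and each row of $\mathbf A$ has at most two non-point coefficients.*

*Moreover, the problems in (iii) are co-W[2]-hard with parameter $s$.*

**Proof.** Part (i) follows from the first reduction in Theorem 5.1, which has $s=\nu+1$.

For the other parts, we use the following *selection problem*. Given sets
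$$C_1,\dots,C_M\subseteq\{1,\dots,K\}\times\{1,\dots,N\},$$
decide whether there is a map $\sigma:\{1,\dots,K\}\to\{1,\dots,N\}$ whose graph meets every $C_t$.

A CNF formula with $\nu$ variables and $M$ clauses gives such an instance with $N=2^\gamma$ and $K\ge\nu/\gamma$. Split the variables into $K$ blocks of size $\gamma$, padding if necessary. Put $(j,v)$ in $C_t$ if the $v$-th assignment of block $j$ satisfies clause $t$. This grouping of variables is a standard device; compare [16,17].

*Encoding a selection.* Introduce unknowns $\tau$, $y_j$ and $q_{jl}$ for $1\le j\le K$ and $1\le l\le2N+1$. For $1\le v\le N$, abbreviate
$$h_{jv}=\tfrac12\,(q_{j,2v-1}-2q_{j,2v}+q_{j,2v+1}).$$
Consider the system
$$\begin{cases}\tau\ge1, & \text{(a)}\\ \pm(y_j-l\tau)\le q_{jl}\quad\text{for all }j,l, & \text{(b)}\\ q_{jl}\le|y_j-l\tau|\quad\text{for all }j,l, & \text{(c)}\\ \sum_{(j,v)\in C_t}h_{jv}\ge\tau\quad\text{for all }t. & \text{(d)}\end{cases}\tag{8}$$
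Conditions (b) and (c) give $q_{jl}=|y_j-l\tau|$, and therefore
$$h_{jv}=\max\{0,\ \tau-|y_j-2v\tau|\}.$$
A solution $\sigma$ of the selection problem gives a solution of (8) with $\tau=1$ and $y_j=2\sigma(j)$. Conversely, in a solution of (8), each $j$ has at most one $v$ with $h_{jv}>0$. Let $\sigma(j)$ be this value, or any value if there is none. By (d), the graph of $\sigma$ meets every $C_t$. So (8) is solvable exactly when the selection problem is.

We now realize (8) as system (4) in two ways. In both, $x^*$ equals $0$ in the coordinates $q_{jl}$ and $1$ in all others. The conditions $q_{jl}\ge0$ coming from $F$ already follow from (b). A point cost gives (a), and point rows give (b) and (d). It remains to realize (c).

*Part (iii).* Use one further coordinate $y_{K+1}=-\tau$. For each $j,l$, apply Lemma 5.1 with weight $1$ at $j$, weight $l$ at $K+1$, and weight $-(l+1)$ at the right-hand side. If $\xi_{jl}$ is the variable belonging to $q_{jl}$, the row is
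$$[-1,1]x_j+[-l,l]x_{K+1}+\xi_{jl}\le[-l-1,\,l+1].$$
It contributes $q_{jl}\le|y_j+l\,y_{K+1}|$, which is (c). The matrix is existential, the right-hand side is universal, and
$$s=K+1,\qquad m=3K(2N+1)+M.$$

Suppose that an algorithm runs in time $f(s)m^{(1-\varepsilon)s}L^{B}$, where $B\ge1$. Fix $K$ so large that
$$(1-\varepsilon)(K+1)+3B\le(1-\varepsilon/2)K,$$
and take $\gamma=\lceil\nu/K\rceil$. For formulas of any fixed width, $M$ is polynomial in $\nu$. Hence $m=O(2^{\nu/K})$, and both $L$ and the construction time are $O(2^{3\nu/K})$. Satisfiability would be decided in time $O(2^{(1-\varepsilon/2)\nu})$ for every fixed width, contrary to SETH.

For W[2]-hardness, take a graph on $N$ vertices. Let $C_t$ consist of all pairs $(j,v)$ such that $v$ lies in the closed neighbourhood of vertex $t$. The selection problem is solvable exactly when there is a dominating set of at most $K$ vertices. The reduction is polynomial and has $s=K+1$.

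*Part (ii).* Use further coordinates $\tau_1,\dots,\tau_{2N+1}$, with $\tau=\tau_1$, and impose $\tau_l=l\tau_1$ by pairs of point rows. Apply Lemma 5.1 with weight $1$ at $y_j$ and weight $-1$ at $\tau_l$. This gives $q_{jl}\le|y_j-\tau_l|$, which is again (c). These rows have the form required in (ii), and $s=K+2N+1$.

For large $\nu$, take $\gamma=\lfloor\log_2\nu-2\log_2\log_2\nu\rfloor$ and $K=\lceil\nu/\gamma\rceil$. Then $N\le\nu/(\log_2\nu)^2$, and so
$$s=(1+o(1))\frac{\nu}{\log_2\nu},\qquad \log_2 s!\le s\log_2s=(1+o(1))\nu.$$
The length $L$ is polynomial in the size of the formula. An algorithm as in (ii) would decide satisfiability in time $2^{(1-\varepsilon+o(1))\nu}$ for every fixed width, contrary to SETH. □

## 6. Illustrative examples

In both examples, $x^*=(1,1)^T$ is not strongly feasible, so it is optimal in neither of the two senses characterized in [1].

**Example 1.** We test $(\mathbf b)$-strong optimality for
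$$\begin{aligned}\min\ &-2x_1-x_2\\ \text{s.t. }&[1,2]x_1+[0,2]x_2\le[1,4],\\ &[1,3]x_1+x_2\le[2,4],\\ &x_2\le1,\qquad x_1,x_2\ge0.\end{aligned}$$
Here $r=\rho=0$, so (2) holds and $G=\{1,2,3\}$. By Lemma 5.1, system (4) reduces to
$$\tfrac32y_1+y_2\le|\tfrac12y_1+y_2|,\qquad 2y_1+y_2\le|y_1|,\qquad y_2\le0,\qquad -2y_1-y_2\le-1.$$
It has the solution $y=(1,-1)^T$, with $\lambda_1=-1$ and $\lambda_2=1$. So $x^*$ is not $(\mathbf b)$-strong optimal.

The minimizers in (5) give the failing right-hand side $b=(4,2,1)^T$. Testing only $\underline b$ and $\overline b$ would miss it, since $x^*$ is optimal for both $(\underline A,\underline b)$ and $(\overline A,\overline b)$.

Now replace the objective by $-x_1-2x_2$. The last two inequalities then give $y_1>0$ and $y_1+y_2>0$, which contradicts the second one. For this objective, $x^*$ is $(\mathbf b)$-strong optimal.

**Example 2.** Consider a problem with both quantifiers in one row of the matrix:
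$$\begin{aligned}\min\ &-x_1+[-3,-1]^\exists x_2\\ \text{s.t. }&[1,2]^\exists x_1+[1,2]^\forall x_2\le3,\\ &x_2\le1,\qquad x_1,x_2\ge0.\end{aligned}$$
Again $r=\rho=0$. We have $Q_1=\{1\}$, $U_1=\{2\}$ and $\mu=0$, and $\Gamma$ has the single edge $\{1,2\}$. Theorem 4.1 therefore gives two systems. After simplification, both contain $y_2\le0$ and $y_1+3y_2\ge1$, together with
$$y_1\le y_2,\quad 2y_1+y_2\le0\qquad\text{or}\qquad y_2\le y_1,\quad y_1+2y_2\le0.$$
The common inequalities imply $y_1>y_2$ and $y_1+2y_2>0$. Neither system is solvable, so $x^*$ is AE optimal.

If the cost of $x_2$ is made universal, then $y=(2,-1)^T$ and $\lambda_1=2$ satisfy (4), and AE optimality is lost.

## 7. Conclusion

For inequality constraints, system (4) decides optimality of a given point under every coefficientwise ∀∃ quantification. In particular, it covers the five concepts listed as future work in [1], for types B and C. For type C, the bound $2^{n-p}$ of [1] is the first of three bounds, each with an optimal exponent under SETH. The worst-case count for $(\mathbf A,\mathbf b,\mathbf c)$-strong optimality itself is not reduced, and Theorem 5.2(i) shows that its base cannot be lowered under that hypothesis.

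Equations with existential matrix coefficients are not covered, and neither are quantifier orders other than ∀∃.

## References

[1] J. Luo, W. Li, Q. Wang, Checking strong optimality of interval linear programming with inequality constraints and nonnegative constraints, J. Comput. Appl. Math. 260 (2014) 180–190.

[2] J. Luo, W. Li, Strong optimal solutions of interval linear programming, Linear Algebra Appl. 439 (2013) 2479–2493.

[3] S.P. Shary, A new technique in systems analysis under interval uncertainty and ambiguity, Reliab. Comput. 8 (2002) 321–418.

[4] M. Hladík, AE solutions and AE solvability to general interval linear systems, Linear Algebra Appl. 465 (2015) 221–238.

[5] W. Li, J. Luo, C. Deng, Necessary and sufficient conditions of some strong optimal solutions to the interval linear programming, Linear Algebra Appl. 439 (2013) 3241–3255.

[6] M. Hladík, Complexity of necessary efficiency in interval linear programming and multiobjective linear programming, Optim. Lett. 6 (2012) 893–899.

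[7] M. Hladík, Robust optimal solutions in interval linear programming with forall-exists quantifiers, European J. Oper. Res. 254 (2016) 705–714.

[8] M. Hladík, On strong optimality of interval linear programming, Optim. Lett. 11 (2017) 1459–1468.

[9] M. Rada, M. Hladík, E. Garajová, Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomial cases, arXiv:1712.00350.

[10] W. Li, X. Liu, H. Li, Generalized solutions to interval linear programmes and related necessary and sufficient optimality conditions, Optim. Methods Softw. 30 (2015) 516–530.

[11] H. Li, Necessary and sufficient conditions for unified optimality of interval linear program in the general form, Linear Algebra Appl. 484 (2015) 154–174.

[12] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[13] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965) 326–334.

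[14] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh, Parameterized Algorithms, Springer, Cham, 2015.

[15] J. Rohn, Solvability of systems of interval linear equations and inequalities, in: M. Fiedler et al., Linear Optimization Problems with Inexact Data, Springer, New York, 2006, pp. 35–77.

[16] M. Pătraşcu, R. Williams, On the possibility of faster SAT algorithms, in: Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, 2010, pp. 1065–1075.

[17] D. Lokshtanov, D. Marx, S. Saurabh, Slightly superexponential parameterized problems, SIAM J. Comput. 47 (2018) 675–702.
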